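# Nearly Optimal Convex Lower Bounds on the Softmax Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifying a network that contains a softmax requires convex lower bounds on its outputs over a box of inputs. Wei et al. (2023) proved that a log-sum-exp lower bound improves on the exponential-reciprocal one for $K=2$ inputs, and left $K>2$ open. We give a bound, computable in $O(K\log K)$ operations, that dominates all of their lower bounds for every $K$. We then compare with the best possible convex bound, the convex envelope. A second bound, whose supporting planes cost $O(K^3)$ operations, is within a factor $9/8$ of the envelope. It begins a hierarchy whose gap to the softmax is within a factor $1+\epsilon$ of the smallest possible gap, at every point of every box. A linear bound with this guarantee at a prescribed point, up to an additive tolerance $\delta$, can be found in time polynomial in $K$, $1/\epsilon$ and $\log(1/\delta)$.

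## 1 INTRODUCTION

The softmax produces the class probabilities of a classifier and the attention weights of a transformer. A verifier based on convex optimization replaces each output $p(x)$ by a convex lower bound and a concave upper bound. The gaps between these bounds and $p$ limit what it can certify.

Wei et al. (2023) derived such bounds from an exponential-reciprocal (ER) and a log-sum-exp (LSE) decomposition. Their Theorem 2 shows that $U^{\rm LSE}\le U^{\rm ER}$ for any number $K$ of inputs, but its comparison of lower bounds covers only $K=2$. For larger $K$ they proposed two complementary lower bounds. They asked for one that provably improves on $L^{\rm ER}$ or integrates the two.

Our main contribution is to answer this question and to approach the limit of what any convex lower bound can achieve. That limit is the convex envelope $V$ of $p$ on the box.

The results are as follows. Let $L^{\rm old}$ be the pointwise maximum of the lower bounds of Wei et al. In Section 3 we construct a closed-form bound $L^{\rm F}$, and in Section 4 a bound $L^{(r)}$ for each integer $r\ge1$. For every $K$ and every box,

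$$
L^{\rm ER}\le L^{\rm old}\le L^{\rm F}\le L^{(r)}\le V\le\Big(1+\frac1{4r(r+1)}\Big)L^{(r)}. \tag{1}
$$

A ratio of values says little on a narrow box, where all bounds are close to $p$. We therefore also control the gap, the quantity that Wei et al. measure numerically. At every point of the box,

$$
p-L^{(r)}\le\Big(1+\frac2{r-5}\Big)(p-V)\qquad(r\ge6). \tag{2}
$$

Section 5 gives a fully polynomial approximation scheme for the gap at a given point. Section 6 shows that the improvement over $L^{\rm old}$ can be exponential in the width of the box.

### 1.1 Related Work

Linear softmax bounds were developed by Shi et al. (2020), Bonaert et al. (2021) and Zhang et al. (2024). The closest work to ours is Wei et al. (2023), reviewed in Section 2.1. Rezazadeh and Gholami Davoodi (2026) minimize a linear function of the softmax outputs over a box exactly, which gives optimal constant bounds. Ataei (2026) certifies an attention head by a conic relaxation whose additive error is of second order in the perturbation radius. To our knowledge, none of these works gives an approximation ratio relative to $V$. Exact envelopes are known for ReLU, convex and S-shaped functions of one affine form (Tjandraatmadja et al., 2020; Carrasco and Muñoz, 2024). These cover the softmax for $K=2$.

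Several of our tools come from knapsack problems. We branch on a few large items and relax the rest, as in Sahni (1975) and the disjunctive formulations of Bienstock (2008) and Bienstock and McClosky (2012). We use rounded dynamic programming in the style of Ibarra and Kim (1975). The cost perturbation in Section 5 is related to the analysis of near ties by Beier and Vöcking (2006). Inequality (10) resembles the quantile inequalities of Embrechts et al. (2018). The constant $2/(e\log2)$ arises from the same scalar estimate in Barman et al. (2018), and $9/8$ is the Kantorovich constant of $[1,2]$.

## 2 PRELIMINARIES

Let $K\ge2$, $\mathrm{SE}(x)=\sum_{j=1}^Ke^{x_j}$ and $\mathrm{LSE}=\log\mathrm{SE}$. By symmetry it is enough to study the first output,

$$
p(x)=e^{x_1}/\mathrm{SE}(x),\qquad x\in B=[l,u].
$$

Its envelope $V$ is the largest convex function below $p$ on $B$. Equivalently, $V$ is the supremum of the affine functions below $p$.

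Define

$$
w_j=u_j-l_j,\qquad a_j=e^{u_j}-e^{l_j},\qquad z_j=\frac{x_j-l_j}{w_j},\qquad \bar e_j(x_j)=e^{l_j}+a_jz_j .
$$

We allow $w_j=0$, and then set $z_j=0$. The function $\bar e_j$ is the chord of the exponential, and we write $\overline{\mathrm{SE}}(x)=\sum_j\bar e_j(x_j)$. A coordinate is *interior* if $l_j<x_j<u_j$. We fix an order $\prec$ on the indices such that $k\prec j$ implies $a_k\ge a_j$.

Running times count real arithmetic operations, comparisons, square roots, exponentials and logarithms.

### 2.1 Existing Bounds

Let $\mathrm{ch}_f(t;\alpha,\beta)$ be the chord of $f$ over $[\alpha,\beta]$, evaluated at $t$. Put $\mathrm{sp}(t)=\log(1+e^t)$ and $\bar S(x)=\sum_{j\ge2}\bar e_j(x_j)$. Each nonlinear lower bound of Wei et al. is $\exp(x_1-H)$ for one of the concave functions

$$
\begin{aligned}
H^{\rm LSE}&=\log\overline{\mathrm{SE}}(x),\\
H_i&=x_i+\log\Big(1+\sum_{j\ne i}\mathrm{ch}_{\exp}(x_j-x_i;\,l_j-u_i,\,u_j-l_i)\Big),\\
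H^{\rm LSE'}&=x_1+\mathrm{ch}_{\rm sp}\big(\log\bar S(x)-x_1;\,\log\bar S(l)-u_1,\,\log\bar S(u)-l_1\big),\\
H^{\rm LSE_2}&=x_1+\mathrm{ch}_{\rm sp}(x_2-x_1;\,l_2-u_1,\,u_2-l_1)\qquad(K=2).
\end{aligned} \tag{3}
$$

Here $H_1$ gives $L^{\rm ER}$, which dominates their linear bound. The function $H_{j^*}$ with $j^*=\arg\max_j(l_j+u_j)$ gives $L^{\rm LSE*}$. We denote by $L^{\rm old}$ the maximum of $L^{\rm ER}$, $L^{\rm LSE}$, $L^{\rm LSE*}$, $L^{\rm LSE'}$ and, when $K=2$, $L^{\rm LSE_2}$.

Tighter intervals for the differences $x_j-x_i$ may be available. Our results then apply to the box of differences, with coordinate $i$ fixed at zero.

## 3 BOUNDS FROM A FACE DECOMPOSITION

The bound $L^{\rm LSE}$ replaces every exponential by its chord throughout the box. We use a chord only where a coordinate with at least as large an increment $a_k$ is at its upper endpoint.

**Faces.** List the indices with $a_j>0$ as $(1)\prec\dots\prec(n)$. For $1\le k\le n$ let

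$$
F_k=\{x\in B:\ z_{(1)}=\dots=z_{(k-1)}=0,\ z_{(k)}=1\},
$$

and let $F_{n+1}=\{l\}$. Together these faces contain every vertex of $B$.

**Log-Sum-Exp.** Define

$$
H^{\rm F}(x)=\max\Big\{\sum_{k=1}^{n+1}\pi_k\log\overline{\mathrm{SE}}(x^k):\ x^k\in F_k,\ \pi\ge0,\ \sum_k\pi_k=1,\ \sum_k\pi_kx^k=x\Big\}. \tag{4}
$$

In the variables $\pi_k$ and $\pi_kx^k$, the constraints are linear and the objective is a sum of perspectives of concave functions. Thus (4) needs at most $K+1$ exponential cones and $O(K^2)$ linear constraints. Its value $H^{\rm F}$ is the smallest concave function that is at least $\log\overline{\mathrm{SE}}$ on every $F_k$.

This program can be solved by sorting. Write $\alpha_k=a_{(k)}$ and $\theta_k=z_{(k)}$. For $0\le k\le n$ set

$$
q_k=\max\{0,\,1-\theta_1-\dots-\theta_k\},\qquad b_k=\sum_{j>k}\alpha_j\min\{\theta_j,q_k\},
$$

and set $q_{n+1}=b_{n+1}=0$. Let $\Lambda$ be the largest convex function on $[0,1]$ with $\Lambda(q_k)\le b_k$ for all $k$. It is piecewise linear, and we will show that

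$$
H^{\rm F}(x)=\int_0^1\log\big(\mathrm{SE}(l)+\Lambda'(q)\big)\,dq. \tag{5}
$$

**Softmax.** Our bound is the convex function $L^{\rm F}(x)=\exp(x_1-H^{\rm F}(x))$. The same $H^{\rm F}$ serves all $K$ outputs.

**Theorem 1.** *For every $K\ge2$ and every box:*

*(a) $L^{\rm old}\le L^{\rm F}\le p$.*

*(b) Every positive log-convex function $L\le p$ satisfies $L\le\frac{2}{e\log2}L^{\rm F}<1.062\,L^{\rm F}$. If all nonzero widths $w_j$ are equal, then also $\log(p/L^{\rm F})\le2\log(p/L)$.*

*(c) Formula (5) holds and can be evaluated in $O(K\log K)$ operations.*

Part (a) answers the question of Wei et al. Part (b) shows that no other concave upper bound on LSE can improve the resulting softmax bound by more than 6.2%. The proofs are in Appendix A.

## 4 BOUNDS APPROACHING THE CONVEX ENVELOPE

Even the best log-convex bound can be far below $V$ (Section 6). To go further, we keep two exponentials exact and convexify the softmax directly.

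**Pieces.** Fix an integer $r\ge1$. Choose an index $i\ge2$ and a vertex $v$ of $B$, and let $J=\{2,\dots,K\}\setminus\{i\}$. Call $j\in J$ *free* if all of the following hold:

1. $a_j>0$.
2. $j$ is not among the $r$ indices of $J$ with the largest lower endpoints, with ties broken in a fixed way.
3. At least $r$ indices $k\in J$ satisfy $k\prec j$ and $v_k=u_k$.

The *piece* $\mathcal P(i,v)$ is the face of $B$ on which $x_1$, $x_i$ and the free coordinates vary, while the others agree with $v$.

A piece is determined by $i$, the values of $v$ on the indices in condition 2, and the first $r$ (or fewer) indices $k\in J$ with $v_k=u_k$. So for fixed $r$ there are $O(K^{r+1})$ pieces. Conditions 2 and 3 make each free coordinate $j$ small: throughout its piece,

$$
\sum_{k\in J\setminus\{j\}}e^{x_k}\ \ge\ re^{l_j}+ra_j=re^{u_j}. \tag{6}
$$

**Softmax.** On a piece $\mathcal P$ define

$$
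\hat p_{\mathcal P}(x)=\frac{e^{x_1}}{e^{x_1}+e^{x_i}+\sum_{j\in J}\bar e_j(x_j)}.
$$

Let $L^{(r)}$ be the largest convex function on $B$ that is at most $\hat p_{\mathcal P}$ on each piece $\mathcal P$. By compactness, it is the supremum of the affine functions with this property.

**Theorem 2.** *For every $K\ge2$, every box and every fixed $r\ge1$:*

*(a) $L^{\rm F}\le L^{(r)}\le V\le\big(1+\frac1{4r(r+1)}\big)L^{(r)}$.*

*(b) If $r\ge6$, then $p(x)-L^{(r)}(x)\le\big(1+\frac2{r-5}\big)\big(p(x)-V(x)\big)$ for all $x\in B$.*

*(c) For any slope, the highest affine function below $L^{(r)}$ with that slope can be computed exactly in $O(K^{r+2})$ operations.*

Taking $r=1$ gives the factor $9/8$ in cubic time. Because (b) is pointwise, it also bounds the ratio of mean gaps under any input distribution, against any convex lower bound valid on $B$.

## 5 LINEARIZED BOUNDS

Bound propagation and cutting-plane methods need one linear bound that is tight at a chosen point. For this task the exponent of $K$ need not grow with the accuracy.

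**Theorem 3.** *Given a box $B$, a point $x\in B$, $\epsilon\in(0,1]$ and $\delta>0$, one can compute an affine function $\ell$ such that $\ell\le p$ on all of $B$ and*

$$
p(x)-\ell(x)\le(1+\epsilon)\big(p(x)-V(x)\big)+\delta.
$$

*The algorithm is deterministic and uses $K^{O(1)}\epsilon^{-1}\log(2+w/\delta)$ operations, where $w=\max_jw_j$.*

The best intercept for a given slope solves a knapsack-like problem. Approximating it in the usual way is not enough, because the optimal gap at $x$ may be arbitrarily small. We instead absorb each rounding error by tilting the plane, and charge the cost of the tilt to the gap at $x$.

Some approximation is unavoidable. A routine reduction from Partition (Appendix A.6) shows that, unless P = NP, no algorithm attains this guarantee in bit complexity polynomial in the input length, $\log(1/\epsilon)$ and $\log(1/\delta)$.

## 6 A SYNTHETIC EXAMPLE

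Take $K=3$, fix $x_1=1$ and $x_3=0$, and let $x_2\in[-t,t]$. At $x_2=-t/2$ we have $z_2=1/4$ and $\bar e_2\sim e^t/4$ as $t\to\infty$. Since $j^*=1$, formulas (3) and (4) give

$$
L^{\rm old}=\Theta(e^{-t}),\qquad L^{\rm F}=\Theta(e^{-t/4}).
$$

Here $H^{\rm F}$ is the chord of LSE, so $L^{\rm F}$ is the best log-convex bound.

On the other hand, the affine function $-\frac{e}{e+2}\,x_2/t$ lies below $p$. So at the same point Theorem 2 gives

$$
L^{(1)}\ge\frac89\cdot\frac{e}{2(e+2)}>\frac14 .
$$

Both improvements, from $L^{\rm old}$ to $L^{\rm F}$ and from $L^{\rm F}$ to $L^{(1)}$, can therefore be exponential in the width.

## 7 CONCLUSION

We have extended the lower-bound comparison of Wei et al. to every $K$, and shown that the gap of the convex envelope can be approximated within any factor greater than one. The results concern lower bounds on one output at a time. They do not change the upper bounds or describe the joint convex hull of all outputs. The bounds $L^{\rm F}$ and $L^{(1)}$ are inexpensive, but the powers of $K$ behind the gap guarantees are large. Reducing them, and testing the bounds inside a verifier, are left for future work.

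## A PROOFS

### A.1 Two Elementary Lemmas

We use the standard logarithmic-mean inequalities $\sqrt{st}\le\frac{t-s}{\log t-\log s}\le\frac{s+t}2$ for $0<s<t$.

**Lemma 1.** *Fix a linear function on a box. Every point of the box is a convex combination of points that give this function the same value and have at most one interior coordinate each.*

*Proof.* Take the vertices of the intersection of the box with the level set. A point with two interior coordinates can be moved in both directions within this intersection, so it is not a vertex. ∎

**Lemma 2.** *Suppose $0<\alpha<\beta$ and $\beta-\alpha\ge a_i>0$. Then for $x_i\in[l_i,u_i]$,*

$$
\log(\beta+\bar e_i(x_i))\le x_i+\mathrm{ch}_{\rm sp}(\log\beta-x_i;\ \log\alpha-u_i,\ \log\beta-l_i).
$$

*Proof.* Shrinking the interval lowers the chord of a convex function, so we may assume $\alpha=\beta-a_i$. Then $\alpha+e^{u_i}=\beta+e^{l_i}$. Let $m=a_i/w_i$ and $m'=a_i/\log(\beta/\alpha)$.

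The two sides agree at $x_i=l_i$. The left side is concave with initial slope $m/(\beta+e^{l_i})$. The right side is affine with slope

$$
1-\frac{w_i}{w_i+\log(\beta/\alpha)}=\frac m{m+m'}.
$$

Both $m$ and $m'$ are logarithmic means, so $m+m'\le(e^{l_i}+e^{u_i}+\alpha+\beta)/2=\beta+e^{l_i}$. Hence the right side has the larger slope. ∎

### A.2 Proof of Theorem 1

**Part (a).** At the vertices of $B$ we have $H^{\rm F}\ge\log\overline{\mathrm{SE}}=\mathrm{LSE}$. Since $H^{\rm F}-\mathrm{LSE}$ is concave, it is nonnegative on $B$. Hence $L^{\rm F}\le p$.

For the other inequality, it suffices by minimality of $H^{\rm F}$ to show that each $H$ in (3) is at least $\log\overline{\mathrm{SE}}$ on the faces. This is trivial for $H^{\rm LSE}$. On any of the faces, an interior coordinate $i$ has a partner $k\ne i$ with $x_k=u_k$ and $a_k\ge a_i$.

Consider $H_i$. For $j\ne i$,

$$
\bar e_j(x_j)\le e^{x_i}\,\mathrm{ch}_{\exp}(x_j-x_i;\,l_j-u_i,\,u_j-l_i), \tag{7}
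$$

because both sides are affine in $x_j$ and the inequality holds at $l_j$ and $u_j$. If $x_i$ is not interior, then $\bar e_i=e^{x_i}$, and summing (7) proves the claim. Otherwise apply Lemma 2 with $\alpha=e^{l_k}$ and $\beta=e^{u_k}$. Concavity of the logarithm gives $\mathrm{ch}_{\rm sp}\le\log(1+\mathrm{ch}_{\exp})$, so

$$
\bar e_k(x_k)+\bar e_i(x_i)\le e^{x_i}\big(1+\mathrm{ch}_{\exp}(x_k-x_i;\,l_k-u_i,\,u_k-l_i)\big).
$$

Adding (7) for $j\ne i,k$ proves the claim.

Consider $H^{\rm LSE'}$. If $x_1$ is not interior, use $\mathrm{ch}_{\rm sp}\ge\mathrm{sp}$. Otherwise $\bar S(x)-\bar S(l)\ge a_k\ge a_1$. Apply Lemma 2 with $\alpha=\bar S(l)$ and $\beta=\bar S(x)$, and then enlarge the interval of the chord.

Finally, $H^{\rm LSE_2}\ge\mathrm{LSE}$, which settles the vertices. Since $\mathrm{sp}(t)=t+\mathrm{sp}(-t)$, this function is symmetric in the two indices. At the remaining points we may thus assume that $x_1$ is interior and $x_2=u_2$ is its partner. Lemma 2 applies with $\alpha=e^{l_2}$ and $\beta=e^{u_2}$.

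**Part (b).** Put $H=x_1-\log L$. It is concave and at least LSE. We must bound $H^{\rm F}$ by the functions

$$
H+\log\frac2{e\log2}\qquad\text{and}\qquad 2H-\mathrm{LSE}. \tag{8}
$$

Both are concave. By minimality of $H^{\rm F}$ and Lemma 1, it suffices to show that they are at least $\log\overline{\mathrm{SE}}$ at points of the faces with at most one interior coordinate. Vertices are immediate, so let $j$ be the interior coordinate and $k$ its partner.

Write $\overline{\mathrm{SE}}(x)=m+a_jz_j$, where $m\ge e^{u_k}\ge a_j$, and put $t=a_jz_j/m\in[0,1]$. Since $\log(1+s)\ge s\log2$ on $[0,1]$,

$$
H(x)\ge\log m+z_j\log(1+a_j/m)\ge\log m+t\log2 .
$$

Thus $\log\overline{\mathrm{SE}}-H\le\log(1+t)-t\log2\le\log\frac2{e\log2}$. The maximum is attained at $1+t=1/\log2$.

If the nonzero widths are equal, then $u_k\ge u_j$, so $R=\sum_{i\ne j}e^{x_i}\ge e^{u_j}$. For $s,t\in(0,1]$,

$$
2\log\frac{1+t}{1+s}\ \ge\ \frac{t-s}{1+s}+\frac s{1+s}\log\frac ts . \tag{9}
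$$

Indeed, the difference vanishes at $t=s$, and its derivative in $t$ is $\frac{(t-s)(1-t)}{t(1+t)(1+s)}$.

Let $X\in\{l_j,u_j\}$ be random with mean $x_j$. Take expectations in (9) with $t=e^X/R$ and $s=e^{x_j}/R$. The last term has mean zero, so

$$
2(H-\mathrm{LSE})\ \ge\ 2\,\mathbb E\log\frac{1+t}{1+s}\ \ge\ \frac{\overline{\mathrm{SE}}}{\mathrm{SE}}-1\ \ge\ \log\overline{\mathrm{SE}}-\mathrm{LSE}.
$$

This is the required bound for the second function in (8).

**Part (c).** Consider a feasible solution of (4). Let $\theta^i_j$ be the value of $z_{(j)}$ at $x^i$, and let $y_i=\sum_j\alpha_j\theta^i_j$. On an atomless probability space, draw the index $i$ with probability $\pi_i$ and set $Y=y_i$. The objective is $\mathbb E\log(\mathrm{SE}(l)+Y)$.

Let $\Lambda_Y(q)$ be the minimum of $\mathbb E[Y1_A]$ over events $A$ of probability $q$. It is the integral of the quantile function of $Y$, and hence is convex.

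*Upper bound.* Since $\pi_i\le\theta_i$ for $i\le n$, the event $\{i>k\}$ has probability at least $q_k$. Choose a subevent $A$ of probability $q_k$. Coordinates $j\le k$ vanish on $A$, and coordinate $j>k$ contributes at most $\alpha_j\min\{\theta_j,q_k\}$. Therefore

$$
\Lambda_Y(q_k)\le b_k . \tag{10}
$$

So $\Lambda_Y\le\Lambda$, with equality at $0$ and $1$.

The Hardy–Littlewood–Pólya theorem (see Marshall et al., 2011) states the following. If $f,g$ are bounded and nondecreasing on $[0,1]$, and $\int_0^qf\le\int_0^qg$ for all $q$ with equality at $q=1$, then $\int\varphi(f)\le\int\varphi(g)$ for continuous concave $\varphi$. Applied to $\Lambda_Y'$ and $\Lambda'$, it gives "$\le$" in (5).

*Attainment.* Fix $\pi_k=q_{k-1}-q_k$, and let $m$ be the first index with $q_m=0$. Below, superscripts range only over indices of positive weight.

For $j<m$ we have $\pi_j=\theta_j$, which forces $\theta_j^i=0$ for $i\ne j$. These weights are feasible. Indeed, set $\theta^i_j=\theta_j$ for $j>m$. If $m\le n$, also set $\theta^i_m=(\theta_m-\pi_m)/(1-\pi_m)$ for $i<m$.

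Choose an optimal solution with these weights. It satisfies

$$
y_k<y_i,\quad j\ge m,\quad j\ne i\quad\Longrightarrow\quad\theta^i_j=0\ \text{ or }\ \theta^k_j=1. \tag{11}
$$

Otherwise we could move a little of coordinate $j$ from $x^i$ to $x^k$ and increase the objective.

The values $y_i$ are nonincreasing in $i$. For if $k<i$ and $y_k<y_i$, then (11) gives, with $\alpha_{n+1}=0$, the contradiction

$$
y_k=\alpha_k+\sum_{j\ge m}\alpha_j\theta^k_j\ \ge\ \alpha_i+\sum_{j\ge m,\ j\ne i}\alpha_j\theta^i_j=y_i .
$$

Consequently each kink of $\Lambda_Y$ lies at some $q_k$, $k<m$, for which every $y_i$ with $i\le k$ exceeds every $y_i$ with $i>k$. For $j\ge m$, (11) shows that either $\theta^i_j=0$ for all $i\le k$, or $\theta^i_j=1$ for all $i>k$. In both cases $\sum_{i>k}\pi_i\theta^i_j=\min\{\theta_j,q_k\}$. The same identity holds for $k<j<m$, where the sum is $\pi_j=\theta_j\le q_k$.

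Thus $\Lambda_Y(q_k)=b_k\ge\Lambda(q_k)$ at every kink. Between kinks $\Lambda_Y$ is affine and $\Lambda$ is convex, so $\Lambda_Y\ge\Lambda$. Hence $\Lambda_Y=\Lambda$, which proves (5).

*Cost.* We have $b_k=0$ for $k\ge m$. For $k<m$,

$$
b_k=\sum_{k<j<m}\alpha_j\theta_j+\sum_{j\ge m}\alpha_j\min\{\theta_j,q_k\}.
$$

Sorting and prefix sums give all $b_k$ in $O(K\log K)$ operations. A planar convex hull computation then gives $\Lambda$. ∎

### A.3 Lemmas on Linear Perturbations

Fix $c\in\mathbb R^K$ and let $\Phi(x)=p(x)+c\cdot x$. Let $I=\{j\ge2:a_j>0\}$. For $j\in I$ define

$$
\rho_j=\frac{c_jw_j}{a_j},\qquad \Delta_j(t)=\bar e_j(t)-e^t,\qquad Q_j(y)=e^{-u_j}(y-e^{l_j})(e^{u_j}-y).
$$

Thus $c_jx_j=\rho_j\bar e_j(x_j)+\text{const}$.

**Lemma 3.** *$\Phi$ has a minimizer on $B$ at which at most one of $x_2,\dots,x_K$ is interior.*

*Proof.* Start from a minimizer. Any coordinate $j\ge2$ with $c_j\le0$ can be raised to $u_j$. Fix those coordinates, $x_1$ and $\mathrm{SE}(x)$. Then $\Phi$ is concave in the remaining variables $y_j=e^{x_j}$, and Lemma 1 applies. ∎

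**Lemma 4.** *For $t\in[l_j,u_j]$, both $Q_j(e^t)$ and $Q_j(\bar e_j(t))$ are at most $2\Delta_j(t)$.*

*Proof.* Drop the index and assume $l<t<u$. Put $z=(t-l)/w$ and $z'=(e^t-e^l)/a\le z$. The logarithmic-mean inequalities give

$$
\omega:=\frac{z'(1-z)}{z(1-z')}=\frac{(e^t-e^l)/(t-l)}{(e^u-e^t)/(u-t)}\le e^{-w/2}\cosh\frac{t-l}2\le e^{-w/2}\cosh\frac w2=1-\frac{ae^{-u}}2 .
$$

Hence $2\Delta=2az(1-z')(1-\omega)\ge a^2e^{-u}z(1-z')$. The two values of $Q$ are $a^2e^{-u}z'(1-z')$ and $a^2e^{-u}z(1-z)$, and neither exceeds this. ∎

We next eliminate $x_1$. For $S>0$ let

$$
\phi(S)=\min_{\xi\in[l_1,u_1]}\Big(\frac{e^\xi}{e^\xi+S}+c_1\xi\Big),
$$

and let $\xi(S)$ be the largest minimizer. Put

$$
T(S)=e^{\xi(S)}+S,\qquad P(S)=e^{\xi(S)}/T(S),\qquad \sigma(S)=P(S)/T(S).
$$

The function $P$ is nonincreasing. To see this, note that $t(S)=\xi(S)-\log S$ is the largest minimizer of $t\mapsto(1+e^{-t})^{-1}+c_1t$ on the window $[l_1-\log S,\,u_1-\log S]$. If $S<S'$ and $t(S)<t(S')$, then both points lie in both windows. They therefore have equal values, contradicting the choice of $t(S)$.

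For $\gamma\ge1$ define

$$
N(\gamma,r)=\{j\in I:\ 0<\rho_j\le\gamma\,\sigma(S_0)\text{ for some }S_0\ge re^{u_j}\}.
$$

The next lemma shows that a slight concave penalty drives these coordinates to an endpoint, wherever the other coordinates are.

**Lemma 5.** *Let $\eta>0$ satisfy $r\eta>\gamma(1+\eta)^2$, and let $j\in N(\gamma,r)$. For every $R\ge0$, the function*

$$
y\mapsto\phi(R+y)+\rho_j\big(y+\eta Q_j(y)\big)
$$

*attains its minimum over $[e^{l_j},e^{u_j}]$ at an endpoint.*

*Proof.* Suppose $y$ is an interior minimizer, and let $S=R+y$. Freezing $\xi$ at $\xi(S)$ gives a smooth majorant that touches at $y$, so $y$ minimizes it too. The first- and second-order conditions are

$$
\sigma(S)=\rho_j(1+\eta Q_j'(y))\le(1+\eta)\rho_j,\qquad \sigma(S)/T(S)\ge\eta\rho_je^{-u_j}.
$$

With $S_0$ as in the definition of $N(\gamma,r)$, they imply

$$
T(S)\le\frac{(1+\eta)e^{u_j}}\eta<\frac{S_0}{\gamma(1+\eta)} .
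$$

In particular $S<S_0$, so $P(S)\ge P(S_0)$. But then

$$
T(S)=\frac{P(S)}{\sigma(S)}\ge\frac{P(S_0)}{(1+\eta)\gamma\,\sigma(S_0)}=\frac{T(S_0)}{\gamma(1+\eta)}>\frac{S_0}{\gamma(1+\eta)},
$$

a contradiction. ∎

**Lemma 6.** *Let $R\ge0$, and let $g(y)$ be $\rho y$ or $\rho\log y$. The function $\frac E{E+R+y}+c_1\log E+g(y)$ can be minimized over a positive rectangle in $O(1)$ operations.*

*Proof.* The stationarity equations in $E$ and $y$ are

$$
E(R+y)=-c_1(E+R+y)^2,\qquad E=g'(y)(E+R+y)^2 .
$$

On each side of the rectangle, the relevant one is a nontrivial equation of degree at most two.

In the interior they imply $\rho>0$ and $g'(y)(R+y)=-c_1$. This leaves at most one $y$, and then at most two $E$, unless $g=\rho\log y$, $R=0$ and $\rho=-c_1$. In that case the function depends only on $E/y$, so it has a minimizer on the boundary. It remains to compare these candidates and the corners. ∎

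### A.4 Proof of Theorem 2

**Part (a).** Let $\ell$ be affine and below $\hat p_{\mathcal P}$ on every piece. By Lemma 3, $p-\ell$ has a minimizer at which only $x_1$ and one other coordinate $x_i$ may be interior. This point lies in a piece $\mathcal P(i,v)$, and $\hat p_{\mathcal P}=p$ there. So $\ell\le p$ on $B$, and $L^{(r)}\le V$.

To prove $L^{\rm F}\le L^{(r)}$, it suffices to show that on each piece

$$
\log\Big(e^{x_1}+e^{x_i}+\sum_{j\in J}\bar e_j(x_j)\Big)-H^{\rm F}(x)\le0 .
$$

The left side is convex in $(x_1,x_i)$, so we may put both at endpoints. Every interior coordinate is then free, and is preceded in $\prec$ by a coordinate at its upper endpoint. Hence $x$ lies in some $F_k$, where $\log\overline{\mathrm{SE}}\le H^{\rm F}$.

Let $C=1+\frac1{4r(r+1)}$. Since $V/C$ is convex, it remains to show $V\le C\hat p_{\mathcal P}$ on each piece. Fix $x_1$ and $x_i$. By Lemma 1 we may assume that at most one free coordinate $j$ is interior. If none is, then $V\le p=\hat p_{\mathcal P}$. Otherwise write the denominator of $\hat p_{\mathcal P}$ as $m+a_jz_j$, where $m\ge ra_j$ by (6). Convexity of $V$ gives

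$$
\frac V{\hat p_{\mathcal P}}\le\Big(\frac{1-z_j}m+\frac{z_j}{m+a_j}\Big)(m+a_jz_j)=1+\frac{z_j(1-z_j)a_j^2}{m(m+a_j)}\le C.
$$

**Part (b).** Let $\ell(x)=\beta-c\cdot x$ be any affine function below $p$, so that $\Phi\ge\beta$. Put $\eta=1/(r-3)\le1/3$ and $N=N(1,r)$. Lemma 5 applies, because $r\eta=1+3\eta>(1+\eta)^2$. Define

$$
G(x)=\sum_{j\in N}\rho_j\Delta_j(x_j),
$$

a sum of nonnegative concave functions. We show that the gap of $\ell$ is at least $(1-2\eta)G$, while the relaxation loses at most $2\eta G$.

Let $\lambda_j$ be the inverse of the affine map $\bar e_j$, so that $c_j\lambda_j(y)=\rho_jy+\text{const}$. For any $M\subseteq N$ and any $y_j\in[e^{l_j},e^{u_j}]$,

$$
\phi\Big(\sum_{j\ge2}y_j\Big)+\sum_{j\ge2,\ j\notin M}c_j\log y_j+\sum_{j\in M}\big(c_j\lambda_j(y_j)+\eta\rho_jQ_j(y_j)\big)\ \ge\ \beta. \tag{12}
$$

Indeed, Lemma 5 moves the coordinates in $M$ to endpoints, one at a time, without increasing the left side. There $Q_j=0$ and $\lambda_j=\log$, so the left side is a value of $\Phi$.

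First take $M=N$ and $y_j=e^{x_j}$. Since $c_j\lambda_j(e^{x_j})=c_jx_j-\rho_j\Delta_j(x_j)$, (12) and Lemma 4 give

$$
p-\ell\ge(1-2\eta)G\quad\text{on }B. \tag{13}
$$

Next let $x$ lie in a piece $\mathcal P$. Put $y_j=\bar e_j(x_j)$ for free $j$, and $y_j=e^{x_j}$ for the other $j\ge2$. Then

$$
\hat p_{\mathcal P}(x)+c\cdot x\ \ge\ \phi\Big(\sum_{j\ge2}y_j\Big)+\sum_{j\ge2\text{ not free}}c_j\log y_j+\sum_{j\text{ free}}c_j\lambda_j(y_j).
$$

For a free $j\notin N$, the right side is minimized over $y_j$ at an endpoint. Otherwise the first-order condition, obtained as in Lemma 5, would give $\rho_j=\sigma(S)>0$ with $S\ge re^{u_j}$ by (6). That would put $j$ in $N$.

Move all such coordinates to minimizing endpoints in turn. Then apply (12), with $M$ the set of free indices in $N$, and Lemma 4. This gives

$$
\hat p_{\mathcal P}\ge\ell-2\eta G\quad\text{on }\mathcal P.
$$

The right side is convex and does not depend on $\mathcal P$, so it is at most $L^{(r)}$. By (13),

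$$
p-L^{(r)}\le p-\ell+2\eta G\le\frac{p-\ell}{1-2\eta}=\frac{r-3}{r-5}\,(p-\ell).
$$

Taking the supremum of $\ell(x)$ over all such $\ell$ proves (b).

**Part (c).** The best intercept for the slope $-c$ is the minimum of $\hat p_{\mathcal P}+c\cdot x$ over all pieces. Sort the $\rho_j$ once.

On a piece, the cheapest way to reach a given value of $\sum_{j\text{ free}}\bar e_j$ is to raise the free coordinates in increasing order of $\rho_j$. This leaves at most $K$ cases, each with at most one varying free coordinate $j$.

If $c_i\le0$, set $x_i=u_i$. Otherwise the objective is concave in $(e^{x_i},\bar e_j)$ when their sum and $x_1$ are fixed, so one of the two can be put at an endpoint. Lemma 6 solves what remains. With running sums, each of the $O(K^{r+1})$ pieces costs $O(K)$ operations. ∎

### A.5 Proof of Theorem 3

We first need a short list of vectors that is nearly optimal for a whole family of objectives.

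**Lemma 7.** *Consider at most $K$ items with $0<a_k\le a$ and $\rho_k\in\mathbb R$. Let $\mu>0$ and $0<\tau\le1$. In $K^{O(1)}/\tau^2$ operations one can list binary vectors with the following property. For every $C^2$ function $\psi$ with $\psi''\le\mu$ on $[0,\sum_ka_k]$, some listed vector is within $\frac32\tau^2\mu a^2$ of the minimum over binary $Z$ of*

$$
f(Z)=\psi\Big(\sum_ka_kZ_k\Big)+\sum_k\rho_ka_kZ_k .
$$

*Proof.* List all threshold vectors $Z_k=1\{\rho_k<s\}$. Also consider each slope $s=\rho_k+\nu\tau\mu a$, with $\nu$ an integer and $|\nu|\le1/\tau$. For each attainable value of $\sum_k\lfloor Ka_k/(\tau a)\rfloor Z_k$, list a vector with that value that minimizes $\sum_k(\rho_k-s)a_kZ_k$. There are $O(K/\tau)$ slopes, and dynamic programming costs $O(K^3/\tau)$ for each.

Let $Z^*$ minimize $f$, and put $s^*=-\psi'(\sum_ka_kZ_k^*)$. For any $Z$, with $t=\sum_ka_k(Z_k-Z_k^*)$, Taylor's theorem gives

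$$
f(Z)-f(Z^*)\le\sum_k(\rho_k-s^*)a_k(Z_k-Z^*_k)+\mu t^2/2 . \tag{14}
$$

If $|\rho_k-s^*|>\mu a$ for all $k$, applying (14) to single flips shows that $Z^*$ is a threshold vector.

Otherwise some listed slope satisfies $|s-s^*|\le\tau\mu a$. Let $Z$ be the vector listed for $s$ with the same rounded sum as $Z^*$. Then $|t|\le\tau a$, and the right side of (14) is at most $(s-s^*)t+\mu t^2/2\le\frac32\tau^2\mu a^2$. ∎

**Reduction to interior points.** We may assume that $x_j$ is interior for every $j\in I$. Otherwise freeze the coordinates that are not, and solve the problem on the resulting face, whose envelope at $x$ is at least $V(x)$. Since $|\partial_jp|\le1/4$, subtracting $\frac14|x'_j-x_j|$ for each frozen $j$ makes the answer valid at all $x'\in B$. These terms are affine on $B$ and vanish at $x$.

Let $v$ be a vertex nearest to $x$. For $j\in I$ put

$$
d_j=\frac{|x_j-v_j|}{w_j}\in(0,\tfrac12],\qquad D_j(x')=\frac{|x'_j-v_j|}{w_j}.
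$$

Each $D_j$ is affine on $B$.

**Lemma 8.** *Given $c$, one can find in $K^{O(1)}/\epsilon$ operations a point $x^\circ\in B$ such that $\Gamma:=\Phi(x)-\Phi(x^\circ)\ge0$ and*

$$
\Phi(x')+\frac{\epsilon\Gamma}K\sum_{j\in I}\frac{D_j(x')}{d_j}\ \ge\ \Phi(x^\circ)\qquad\text{for all }x'\in B. \tag{15}
$$

*Proof.* We describe a list of candidates, and let $x^\circ$ minimize $\Phi$ over it. Put

$$
N=N(3/2,10),\qquad \kappa_j=\rho_ja_j^2e^{-u_j},\qquad \epsilon'=\frac\epsilon{8K}\le\frac1{16}.
$$

The set $N$ is used only in the analysis.

*Step 1: a lower bound on $\Gamma$.* Include $x$ in the list. Also include each point obtained from $x$ by moving one coordinate $j\in I$ to an endpoint and then optimizing $x_1$.

For $j\in N$, Lemma 5 applies with $\eta=1/4$. Together with Lemma 4 it gives

$$
\Gamma\ \ge\ \rho_j\Delta_j(x_j)-\tfrac14\rho_jQ_j(e^{x_j})\ \ge\ \tfrac12\rho_j\Delta_j(x_j)\ \ge\ \tfrac14\kappa_jd_j(1-d_j)\ \ge\ \tfrac18\kappa_jd_j .
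$$

So the left side of (15) is at least

$$
\Phi'(x')=\Phi(x')+\epsilon'\sum_{j\in N}\kappa_jD_j(x').
$$

It suffices to list a candidate at which $\Phi\le\min_B\Phi'$.

The function $\Phi'$ is again $p$ plus an affine function, with the same $c_1$. Its parameters satisfy $\rho'_j=\rho_j$ for $j\notin N$, and $|\rho'_j-\rho_j|\le\rho_j/16$ for $j\in N$.

*Step 2: the structure of a minimizer.* Let $x^*$ minimize $\Phi'$ as in Lemma 3. Put $S^*=\sum_{j\ge2}e^{x_j^*}$, take $x_1^*=\xi(S^*)$, and write $\sigma=\sigma(S^*)$ and $T=T(S^*)$. The point $x^*$ lies in a piece with $r=10$, and only its coordinates $1$ and $i$ may be interior.

Let $j$ be free in this piece. Moving $x_j^*$ to the other endpoint cannot decrease $\Phi'$. With (6), this gives

$$
x_j^*=l_j\ \Rightarrow\ \rho_j'\ge\frac{\sigma T}{T+a_j}\ge\frac{10}{11}\sigma,\qquad
x_j^*=u_j\ \Rightarrow\ \rho_j'\le\frac{\sigma T}{T-a_j}\le\frac{11}{10}\sigma .
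$$

Hence free coordinates with $\rho_j<2\sigma/3$ are at $u_j$, and those with $\rho_j>3\sigma/2$ are at $l_j$. Let $M$ be the set of the remaining free indices. Taking $S_0=S^*$ and using (6) shows that $M\subseteq N$.

The algorithm tries every piece, and all $O(K^2)$ ways to cut its free indices, sorted by $\rho_j$, into three consecutive groups. One of these trials has the correct $M$ and agrees with $x^*$ outside $M\cup\{1,i\}$. Each candidate below is completed by optimizing $(x_1,x_i)$ with Lemma 6.

*Step 3: the coordinates in $M$.* In each trial, list the candidate that agrees with $v$ on $M$. If $x^*$ also does, this candidate has $\Phi\le\Phi(x^*)\le\Phi'(x^*)$, and we are done.

Otherwise let $j$ be the first index of $M$, in the order $\prec$, with $x_j^*\ne v_j$. The algorithm tries every $j\in M$ with $\rho_j>0$. Since $D_j(x^*)=1$,

$$
\Phi'(x^*)\ge\Phi(x^*)+\epsilon'\kappa_j .
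$$

The choice of $j$ determines $x^*$ on $M$ except on $M'=\{k\in M:j\prec k\}$, and $a_k\le a_j$ for $k\in M'$.

Freeze all coordinates outside $M'$ at their values in $x^*$. On endpoint assignments to $M'$, $\Phi$ is then a constant plus a function $f$ as in Lemma 7, with $\psi(t)=e^{x_1^*}/(T_0+t)$. Here $T_0\ge10e^{u_j}$ by (6), and $T\le T_0+Ka_j\le KT_0$. Since $\sigma\le\frac32\rho_j$,

$$
\psi''\le\frac{2\sigma T^2}{T_0^3}\le K^2\rho_je^{-u_j}=:\mu .
$$

Apply Lemma 7 with this $\mu$, with $a=a_j$, and with $\tau^2=\epsilon'/(2K^2)$. Its list does not depend on the unknown $\psi$. Include all of its assignments as candidates. One of them has

$$
\Phi\le\Phi(x^*)+\tfrac34\epsilon'\kappa_j\le\Phi'(x^*).
$$

There are $K^{O(1)}$ trials, and each costs $K^{O(1)}/\epsilon$ operations. ∎

By (15), each call to Lemma 8 yields a valid affine lower bound

$$
\ell(x')=\Phi(x^\circ)-c\cdot x'-\frac{\epsilon\Gamma}K\sum_{j\in I}\frac{D_j(x')}{d_j},\qquad\text{with}\quad p(x)-\ell(x)\le(1+\epsilon)\Gamma. \tag{16}
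$$

**Choosing the slope.** The case $w=0$ is trivial, so assume $w>0$. Write $\Phi_c$ for $\Phi$, and let $\Psi(c)=\Phi_c(x)-\min_B\Phi_c$. This function is $Kw$-Lipschitz in the maximum norm, and its infimum is $\Psi^*=p(x)-V(x)$.

If $c_j\ge1/4$, then $\Phi_c$ has a minimizer with coordinate $j$ equal to $l_j$. So lowering $c_j$ to $1/4$ does not increase $\Psi$. The case $c_j\le-1/4$ is symmetric. Hence $\Psi$ has a minimizer $c^*\in[-\frac14,\frac14]^K$. On the cube $\mathcal C$ with center $c^*$ and half-side $\min\{\frac12,\frac\delta{2Kw}\}$, we have $\Psi\le\Psi^*+\delta/2$.

Run the central-cut ellipsoid method from the ball of radius $\sqrt K$ about the origin. Each step takes $O(K^2)$ operations and multiplies the volume by at most $e^{-1/(2K+2)}$ (Grötschel et al., 1988). At the current center $c$, call Lemma 8. If $\Gamma=0$, stop. Otherwise keep the half-space $(c'-c)\cdot(x-x^\circ)\le0$.

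For every $c'$,

$$
\Psi(c')\ge\Phi_{c'}(x)-\Phi_{c'}(x^\circ)=\Gamma+(c'-c)\cdot(x-x^\circ).
$$

So a step with $\Gamma>\Psi^*+\delta/2$ removes no point of $\mathcal C$. Comparing volumes, one of the first $O(K^2\log(K(2+w/\delta)))$ steps has $\Gamma\le\Psi^*+\delta/2$.

Return (16) for the step with the smallest $\Gamma$. Its gap at $x$ is at most $(1+\epsilon)\Psi^*+\delta$. ∎

### A.6 Dependence on the Accuracy

Let $n_2,\dots,n_K$ be positive integers with sum $A$. Deciding whether they split into two parts of equal sum is the NP-complete Partition problem. Fix $x_1=0$, take $e^{l_j}=n_j/(2A)$ and $e^{u_j}=n_j/A$, and let $x$ be the center of the box.

Each output $p_j$ with $j\ge2$ is at most $1/2$, so $\partial_j^2p=-p\,p_j(1-2p_j)\le0$. Thus $p$ is concave in each varying coordinate. It follows that $V(x)$ is the minimum of $\mathbb E[1/Y]$, where $Y=\mathrm{SE}(X)$ and $X$ ranges over random vertices with mean $x$.

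For every such $X$ we have $\mathbb EY=7/4$ and $Y\le2$, and

$$
\mathbb E\frac1Y=\frac47+\frac{16}{49}\,\mathbb E\frac{(Y-7/4)^2}Y .
$$

If an equal split exists, choosing its vertex or the opposite vertex with equal probability gives $V(x)=4/7$. Otherwise $|Y-7/4|\ge1/(4A)$ at every vertex, so $V(x)\ge4/7+1/(98A^2)$. The guarantee of Theorem 3 with $\epsilon=\delta=1/(400A^2)$ distinguishes the two cases. ∎
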